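# Talagrand's inequality in constrained sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal S\subseteq\{0,1\}^N$ be an arbitrary family of admissible samples, and let $\kappa$ be the largest number of coordinates that change along an edge of its convex hull. We show that every point of this hull is the vector of inclusion probabilities of a design on $\mathcal S$ satisfying Talagrand's convex distance inequality with constant $20\kappa^2$. Conversely, no constant below $\kappa/\log 3$ works for all inclusion probabilities. The design extends Pareto sampling. A second design, extending Sampford sampling, satisfies variance, entropy and Bernstein bounds whose order in $\kappa$ is optimal for every $\mathcal S$. The bounds do not depend on the population size for matroids, delta-matroids, or stratified samples balanced on a fixed number of bounded integer variables. For many of these families, negatively correlated designs need not exist.

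*AMS Subject classification*: 60E15, 62D05, 52B12

*Key words and phrases*: balanced sampling, convex distance, dependent rounding, Pareto sampling, Sampford sampling

*Short title*: Talagrand's inequality in sampling

## 1 Introduction

A sample from a population of $N$ units is a random vector $X\in\{0,1\}^N$, and in $\pi$ps sampling its mean $\pi$ is prescribed. If the units are selected independently (Poisson sampling), the inequality of Talagrand (1995) applies. It gives Gaussian tails, with constants independent of $N$, for every convex Lipschitz function of $X$. This covers the Horvitz–Thompson estimator $\sum_i y_iX_i/\pi_i$, and also the largest error among any number of such estimators.

Usually, however, the sample must satisfy constraints. When only its size is fixed, negative dependence is a good substitute for independence. Brändén & Jonasson (2012) proved that conditional Poisson, Sampford, Pareto and pivotal sampling are strongly Rayleigh, with the aim of obtaining statistical guarantees for all of them from one property.

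This approach does not reach far into more general constraints. No strongly Rayleigh measure has the bases of the Fano matroid as its support (Brändén (2007)). Under two-way stratification, or the balancing equations of Deville & Tillé (2004), the constraints can force positive correlations. We therefore ask: *under which constraints can all feasible inclusion probabilities be realized by a design that concentrates like Poisson sampling?*

The answer depends on a single number, the Hamming length $\kappa$ of the longest edge of the polytope spanned by the admissible samples. Theorem 1 shows that the best constant in Talagrand's inequality that can be achieved for all feasible $\pi$ lies between $\kappa/\log3$ and $20\kappa^2$. Theorem 2 shows that the right order is $\kappa$ for variances and for Bernstein's inequality for Lipschitz statistics. We do not close the gap between $\kappa$ and $\kappa^2$ in Theorem 1, and we claim no central limit theorem.

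The closest earlier results concern $\kappa\le 2$.

* Pemantle & Peres (2014) proved concentration of Hamming-Lipschitz functions under strongly Rayleigh measures. Cryan *et al.* (2021) did so for strongly log-concave measures, which exist on every matroid.
* The convex distance inequality was proved for simple random sampling by Paulin (2014), and for conditional Poisson sampling by Adamczak & Polaczyk (2023).
* The swap rounding of Chekuri *et al.* (2010) realizes any feasible $\pi$ on a matroid, with Chernoff bounds for linear functions and lower tail bounds for monotone submodular functions.

Beyond matroids, Bansal (2019) gives a general rounding method with concentration for linear functions. Short edges were linked to weak dependence by Alimohammadi *et al.* (2021), in connection with fractional log-concavity.

The main new step here is Proposition 2, a symmetry of Pareto sampling that holds under arbitrary constraints. It allows us to use the entropy method of Boucheron *et al.* (2009).

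## 2 Pareto sampling and the convex distance

Let $\mathcal S\subseteq\{0,1\}^N$ have at least two elements and let $P$ be its convex hull. A *design for* $\pi\in P$ is a random element $X$ of $\mathcal S$ with $\mathbb EX=\pi$. We write $|\cdot|$ for the Euclidean norm and $\rho$ for the Hamming distance.

**Definition 1** *Distinct $x,x'\in\mathcal S$ are* adjacent *if they span an edge of $P$, that is, if some linear function is maximized over $\mathcal S$ exactly at $x$ and $x'$. The largest value of $\rho(x,x')$ over adjacent pairs is denoted by $\kappa=\kappa(\mathcal S)$.*

Every design for $\pi$ lives on the smallest face of $P$ containing $\pi$, and the edges of that face are edges of $P$. If the face is a single point, all our bounds are trivial. So when constructing designs we may assume that $\pi$ lies in the relative interior of $P$. Let $L$ be the linear span of $P-\pi$ and put
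$$V(y)=\max_{x\in\mathcal S}\langle y,x-\pi\rangle .$$
Then $V(y)\ge\delta|y|$ on $L$ for some $\delta>0$.

All our lower bounds come from one example. Let $x,x'$ be adjacent with $\rho(x,x')=\kappa$. The only design for $(x+x')/2$ is uniform on $\{x,x'\}$. We call it the *two-point design*. If $\kappa\ge3$, two coordinates of $x-x'$ have the same nonzero value, and the corresponding units are positively correlated. Thus negative correlation for all $\pi$ requires $\kappa\le2$.

For nonempty $A\subseteq\{0,1\}^N$, let $d(x,A)$ be the Euclidean distance from $x$ to the convex hull of $A$. On $\{0,1\}^N$ this is Talagrand's convex distance.

**Definition 2** *A sample $X$ satisfies* Talagrand's inequality with constant $K$ *if, for all nonempty $A\subseteq\{0,1\}^N$,*
$$\mathbb P(X\in A)\;\mathbb E\exp\big(d(X,A)^2/K\big)\le1 .$$

Poisson sampling satisfies this with $K=4$.

Let $\xi_1,\dots,\xi_N$ be independent with the logistic distribution function $F(t)=1/(1+e^{-t})$. The property of $F$ that matters is
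$$F'=F(1-F).\tag{1}$$

**Definition 3** *Let $w\in\mathbb R^N$ and $Y=w+\xi$. The* Pareto sample *from $\mathcal S$ with parameter $w$ is the almost surely unique $X\in\mathcal S$ that maximizes $\langle Y,x\rangle$.*

We may write $\xi_i=\log((1-U_i)/U_i)$ with $U_i$ uniform on $(0,1)$. Hence, when $\mathcal S$ consists of all samples of size $n$, this is the method of Rosén (1997). Maximizers of randomly perturbed linear functions are also used in machine learning, where the following fact is well known; see Berthet *et al.* (2020).

**Proposition 1** *If $\pi$ is in the relative interior of $P$, then some Pareto sample has mean $\pi$.*

*Proof.* Let $\Phi(w)=\mathbb EV(w+\xi)$. The function $V$ is Lipschitz, and its gradient at $w+\xi$ is almost surely $X-\pi$. So $\Phi$ is differentiable, with $\nabla\Phi(w)=\mathbb EX-\pi\in L$. By Jensen's inequality, $\Phi(w)\ge V(w)\ge\delta|w|$ on $L$. Thus $\Phi$ has a minimum on $L$. At that point the gradient is orthogonal to $L$, and hence zero. $\square$

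Let $X^{(i)}$ be the sample obtained when $\xi_i$ is replaced by an independent copy. We shall see that it differs from $X$ in at most $\kappa$ units. This alone does not give bounds independent of $N$, since the same unit $j$ might be affected by very many $i$. The next result rules this out, even conditionally on $X$.

**Proposition 2** *Let $X$ be a Pareto sample. There are numbers $c(x,x')\ge0$, vanishing unless $x$ and $x'$ are adjacent, such that for all distinct $x,x'\in\mathcal S$ and all $i$,*
$$\mathbb P(X=x,\ X^{(i)}=x')=c(x,x')\,|x_i-x'_i| .\tag{2}$$

In words, a move from $x$ to $x'$ is equally likely to be caused by each of the units that it changes.

*Proof.* Fix $i$. If the $i$th coordinate is constant on $\mathcal S$, then $X^{(i)}=X$ and both sides of (2) vanish.

Otherwise, for $b\in\{0,1\}$, let $x^b$ maximize $\sum_{j\ne i}Y_jz_j$ over those $z\in\mathcal S$ with $z_i=b$. These maximizers are almost surely unique and depend only on $Y_{-i}=(Y_j)_{j\neq i}$. As in the isolation lemma of Mulmuley *et al.* (1987), consider the threshold
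$$\tau(Y_{-i})=\sum_{j\ne i}Y_j(x^0_j-x^1_j).$$
The sample is $x^1$ if $Y_i>\tau$ and $x^0$ if $Y_i<\tau$. If $Y_i$ is set equal to $\tau$, the maximizers are exactly $x^0$ and $x^1$, so these two are adjacent. It follows that the left side of (2) vanishes unless $x,x'$ are adjacent and $x_i\ne x_i'$.

Suppose that both conditions hold. Given $Y_{-i}$, the event in (2) has probability
$$\mathbf 1\big\{\{x^0,x^1\}=\{x,x'\}\big\}\,F(\tau-w_i)\big(1-F(\tau-w_i)\big).$$
By (1), the product of the last two factors is the density of $Y_i$ at $\tau$.

Let $p$ be the density of $Y$. Let $D$ be the set of $y\in\mathbb R^N$ for which both $x$ and $x'$ maximize $\langle y,\cdot\rangle$ over $\mathcal S$, and let $D_i$ be the image of $D$ under deletion of the $i$th coordinate. Up to a null set, the indicator above is that of $\{Y_{-i}\in D_i\}$. Therefore
$$\mathbb P(X=x,\ X^{(i)}=x')=\int_{D_i}p\big(\tau(y_{-i}),y_{-i}\big)\,dy_{-i},$$
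where $\tau(y_{-i})$ occupies the $i$th position.

The set $D$ lies in the hyperplane with unit normal $(x-x')/|x-x'|$. Deleting the $i$th coordinate multiplies $(N-1)$-dimensional volume in this hyperplane by $|x_i-x_i'|/|x-x'|=1/|x-x'|$. So the integral equals
$$c(x,x'):=\frac1{|x-x'|}\int_Dp\;d\mathrm{vol}_{N-1},$$
which does not depend on $i$. $\square$

Say that $a:\mathcal S\to[0,\infty)^N$ is a *slope* of $f:\mathcal S\to\mathbb R$ if
$$f(x)-f(x')\le\sum_ja_j(x)\,|x_j-x'_j|\qquad\text{for all }x,x'\in\mathcal S.\tag{3}$$

For a positive random variable $G$, put $\mathrm{Ent}\,G=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. We use the subadditivity of entropy (Boucheron *et al.* (2013), Chapter 4). It states that if $G$ is a bounded function of independent variables $\xi_1,\dots,\xi_N$, then $\mathrm{Ent}\,G\le\sum_i\mathbb E\,\mathrm{Ent}_iG$, where $\mathrm{Ent}_i$ is computed with respect to $\xi_i$ alone.

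**Proposition 3** *Let $X$ be a Pareto sample, and let $f$ have a slope $a$ with values in $[0,1]^N$. Then for all real $s$, with $s_-=\max(-s,0)$,*
$$\mathrm{Ent}\,e^{sf(X)}\le\kappa^2s^2e^{\kappa s_-}\,\mathbb E\big[|a(X)|^2e^{sf(X)}\big].$$

*Proof.* Put $G=e^{sf(X)}$, $G_i=e^{sf(X^{(i)})}$ and $\Delta_i=(f(X)-f(X^{(i)}))_+$. By Jensen's inequality, $\mathrm{Ent}_iG$ is at most the covariance of $G$ and $\log G$ with respect to $\xi_i$. Since the pair $(X,X^{(i)})$ is exchangeable, this gives
$$\mathbb E\,\mathrm{Ent}_iG\le\tfrac12\mathbb E\big[(G-G_i)(\log G-\log G_i)\big]=\mathbb E\big[G\,s\Delta_i(1-e^{-s\Delta_i})\big].$$
Proposition 2 and (3) show that $\Delta_i\le\kappa$. So the right side is at most $s^2e^{\kappa s_-}\mathbb E[G\Delta_i^2]$.

Now fix $x\in\mathcal S$. Using (2), then (3) and the Cauchy–Schwarz inequality, and then (2) again, we get
$$\begin{aligned}
\sum_i\mathbb E\big[\Delta_i^2\mathbf 1\{X=x\}\big]&=\sum_{x'\neq x}\rho(x,x')\,c(x,x')\,\big(f(x)-f(x')\big)_+^2\\
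&\le\kappa^2\sum_ja_j(x)^2\sum_{x'\ne x}c(x,x')\,|x_j-x'_j|\\
&=\kappa^2\sum_ja_j(x)^2\;\mathbb P(X=x,\ X^{(j)}\ne x)\\
&\le\kappa^2|a(x)|^2\,\mathbb P(X=x).
\end{aligned}$$
Multiply by $e^{sf(x)}$, sum over $x$, and apply subadditivity. $\square$

Call $f$ *self-bounding* if it has a slope $a$ with values in $[0,1]^N$ such that $|a(x)|^2\le f(x)$ for all $x$. The passage from here to Talagrand's inequality follows the argument of Boucheron *et al.* (2009) for product measures.

**Proposition 4** *Let $X$ be a Pareto sample, let $f$ be self-bounding and put $m=\mathbb Ef(X)$. Then*
$$\log\mathbb Ee^{\lambda f(X)}\le\frac m{\lambda^{-1}-\kappa^2}\qquad(0<\lambda<\kappa^{-2}),\tag{4}$$
$$\log\mathbb Ee^{-\lambda f(X)}\le-\frac m{\lambda^{-1}+\kappa^2e^{\kappa\lambda}}\qquad(\lambda>0).\tag{5}$$

*Proof.* Let $\psi(s)=\log\mathbb Ee^{sf(X)}$. Then $\psi'\ge0$, and $\psi(s)/s\to m$ as $s\to0$. Dividing the inequality of Proposition 3 by $s^2e^{\psi(s)}$ gives
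$$\big(\psi(s)/s\big)'\le\kappa^2e^{\kappa s_-}\psi'(s).$$
Integration over $(0,\lambda)$ yields $\psi(\lambda)/\lambda-m\le\kappa^2\psi(\lambda)$, which is (4). Integration over $(-\lambda,0)$ yields $m+\psi(-\lambda)/\lambda\le-\kappa^2e^{\kappa\lambda}\psi(-\lambda)$, which is (5). $\square$

We can now prove the main theorem.

**Theorem 1** *Every Pareto sample from $\mathcal S$ satisfies Talagrand's inequality with constant $20\kappa^2$, and every $\pi\in P$ has a design satisfying the inequality with this constant. Conversely, if every $\pi\in P$ has a design satisfying it with constant $K$, then $K\ge\kappa/\log3$.*

*Proof.* Fix $A$ and put $f(x)=d(x,A)^2/4$. Given $x$, let $z$ be the point of the convex hull of $A$ nearest to $x$. Every $z'$ in this hull satisfies $\langle x-z,z'-z\rangle\le0$. Hence, for all $x'$,
$$|x'-z'|^2\ge2\langle x-z,x'-z'\rangle-|x-z|^2\ge|x-z|^2+2\langle x-z,x'-x\rangle .$$
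Minimizing over $z'$ shows that $a_j(x)=|x_j-z_j|/2$ defines a slope of $f$. Since $a_j\le1$ and $|a|^2=f$, the function $f$ is self-bounding.

Let $m=\mathbb Ef(X)$. We apply (5) with $\lambda=1/(2\kappa)$, noting that $2\kappa+\sqrt e\,\kappa^2\le4\kappa^2$ and that $f$ vanishes on $A$. This gives
$$\mathbb P(X\in A)\le\mathbb Ee^{-f(X)/(2\kappa)}\le e^{-m/(4\kappa^2)}.$$
On the other hand, (4) with $\lambda=1/(5\kappa^2)$ gives
$$\mathbb E\exp\big(d(X,A)^2/(20\kappa^2)\big)\le e^{m/(4\kappa^2)}.$$
Multiplying the two bounds proves the first assertion. The assertion about $\pi$ follows from Proposition 1, applied to the smallest face containing $\pi$.

For the converse, take the two-point design and $A=\{x\}$. The inequality then reads $(1+e^{\kappa/K})/4\le1$, so $K\ge\kappa/\log 3$. $\square$

**Corollary 1** *Let $X$ be a Pareto sample and let $t>0$.*

*(a) If $f$ has a slope with $|a(x)|\le\sigma$ for all $x$, and $M$ is a median of $f(X)$, then*
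$$\mathbb P(|f(X)-M|\ge t)\le4\exp\Big(-\frac{t^2}{20\kappa^2\sigma^2}\Big).$$
*In particular, this holds for convex $\sigma$-Lipschitz functions on $\mathbb R^N$.*

*(b) If $f$ is self-bounding and $m=\mathbb Ef(X)$, then*
$$\mathbb P(|f(X)-m|\ge t)\le2\exp\Big(-\frac{t^2}{\kappa^2(8m+2t)}\Big).$$

*Proof.* (a) Suppose that $A=\{x\in\mathcal S:f(x)\le s\}$ is nonempty. For $x_j\in\{0,1\}$, the map $u\mapsto|x_j-u|$ is affine on $[0,1]$. Averaging (3) over $x'\in A$ therefore gives $f(x)\le s+\sigma d(x,A)$. By Theorem 1 and Markov's inequality,
$$\mathbb P(f(X)\le s)\,\mathbb P(f(X)\ge s+t)\le e^{-t^2/(20\kappa^2\sigma^2)}.$$
Now take $s=M$ and $s=M-t$. For a convex function, the absolute values of the coordinates of a subgradient form a slope.

(b) We may assume $m>0$. Markov's inequality and (4), with $\kappa^2\lambda=t/(2m+t)$, bound the upper tail by $\exp(-t^2/(\kappa^2(4m+2t)))$.

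For the lower tail we may assume $t\le m$. Take $\lambda=t/(4\kappa^2m)$. Then $e^{\kappa\lambda}\le2$, so the right side of (5) is at most $-\lambda m+2\kappa^2\lambda^2m$. Markov's inequality gives the bound $\exp(-t^2/(8\kappa^2m))$. $\square$

*Remark.* Given $w$, a Pareto sample costs one linear optimization over $\mathcal S$. As in ordinary Pareto sampling, $w$ must usually be found numerically, here by minimizing the convex function $\Phi$. The inequalities hold for every $w$, so an error in $w$ affects only the inclusion probabilities.

## 3 Sampford sampling and the best constants

For statistics with fixed Lipschitz weights, $\kappa^2$ can be replaced by $\kappa$. To achieve this we use a dependent vector $Y$.

**Definition 4** *Let $\pi$ be in the relative interior of $P$, and let $Y$ have density proportional to $e^{-V}$ on $L$. The* Sampford sample *from $\mathcal S$ is the almost surely unique $X\in\mathcal S$ that maximizes $\langle Y,x\rangle$.*

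The probabilities $\mathbb P(X=x)$ are known in geometric modelling as the Wachspress coordinates of $\pi$; see Warren (1996) and Ju *et al.* (2005). Sampford's formula was extended to affine sections of the cube by Niazadeh *et al.* (2020).

To explain the name, let $\mathcal S$ consist of all samples of size $n$. Consider the event that $X=x$ and that $i$ is the selected unit with the smallest $Y$-value. Since $V$ is unchanged when a constant is added to all coordinates, we may normalize $y_i=0$. The event then becomes an orthant, on which $e^{-V}$ has integral
$$(1-\pi_i)\prod_{j:x_j=1}(1-\pi_j)^{-1}\prod_{j:x_j=0}\pi_j^{-1}.$$
Summing over the selected $i$ gives, up to a constant factor, the probability function of Sampford (1967).

Units whose coordinate is constant on $\mathcal S$ play no role below, so we discard them. Then $0<\pi_i<1$, and the orthogonal projection $u_i$ of the $i$th unit vector onto $L$ is nonzero. Write $Y=W_i+T_iu_i$ with $W_i\perp u_i$. For $b\in\{0,1\}$, let $x^{i,b}$ maximize $\langle W_i,x\rangle$ over those $x\in\mathcal S$ with $x_i=b$, and put
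$$S_i=\langle Y,x^{i,1}-x^{i,0}\rangle .$$
The maximizers are almost surely unique, because differences of competing samples lie in $L\cap u_i^\perp$. As in the proof of Proposition 2, $x^{i,0}$ and $x^{i,1}$ are adjacent. The sample is $x^{i,1}$ if $S_i>0$ and $x^{i,0}$ if $S_i<0$.

**Proposition 5** *A Sampford sample has mean $\pi$, and $X_i$ is independent of $W_i$. Given $X$, the variable $|S_i|$ is exponential with rate $|X_i-\pi_i|$. Moreover, almost surely,*
$$R(x):=\langle Y,X-x\rangle\ge\frac1\kappa\sum_i|S_i|\,|X_i-x_i|\qquad\text{for all }x\in\mathcal S.\tag{6}$$

*Proof.* Put $V_b=\langle W_i,x^{i,b}-\pi\rangle$, which is a function of $W_i$. Then $S_i=T_i+V_1-V_0$, and
$$\begin{aligned}V(Y)&=\max\{V_0-\pi_iT_i,\ V_1+(1-\pi_i)T_i\}\\&=(1-\pi_i)V_0+\pi_iV_1+\max\{-\pi_iS_i,\ (1-\pi_i)S_i\}.\end{aligned}$$
So the joint density of $(W_i,S_i)$ factorizes, and $S_i$ has density
$$\pi_i(1-\pi_i)\exp\big(-\max\{-\pi_is,(1-\pi_i)s\}\big).$$
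In particular $\mathbb P(S_i>0)=\pi_i$. Since $X$ is determined by $W_i$ and the sign of $S_i$, the distributional claims follow.

If $x_i\ne X_i$, then $R(x)\ge|S_i|$ by the definition of $S_i$. Summing over these $i$ proves (6) when $x$ is adjacent to $X$. Both sides of (6) are affine functions of $x\in[0,1]^N$ that vanish at $X$. Since $P-X$ lies in the cone generated by the edges at $X$, the inequality holds throughout $P$. $\square$

Write $H$ for Shannon entropy and $h(p)=-p\log p-(1-p)\log(1-p)$.

**Theorem 2** *Every $\pi\in P$ has a design $X$ with the following three properties.*

*(a) For all $a\in\mathbb R^N$, $\ \mathrm{Var}\sum_ia_iX_i\le\kappa\sum_i\pi_i(1-\pi_i)a_i^2$.*

*(b) $H(X)\ge\kappa^{-1}\sum_ih(\pi_i)$.*

*(c) Suppose that $|f(x)-f(x')|\le\sum_ia_i|x_i-x'_i|$ on $\mathcal S$, with constants $0\le a_i\le B$. Put $v=\sum_i\pi_i(1-\pi_i)a_i^2$. Then for $t>0$,*
$$\mathbb P(|f(X)-\mathbb Ef(X)|\ge t)\le2\exp\Big(-\frac{t^2}{\kappa(4v+Bt)}\Big).$$

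*For every $\mathcal S$, the statement fails if $\kappa$ is replaced by a smaller positive number in (a) or (b), or by one below $\kappa/(6\log2)$ in (c).*

*Proof.* Take the Sampford sample from the smallest face containing $\pi$.

(a) By Proposition 5,
$$\mathrm{Cov}(X_i,X_j)=\pi_i(1-\pi_i)\,\mathbb E\big[x^{i,1}_j-x^{i,0}_j\big].$$
Hence $\sum_j|\mathrm{Cov}(X_i,X_j)|\le\kappa\pi_i(1-\pi_i)$. Now use $|a_ia_j|\le(a_i^2+a_j^2)/2$.

(b) Fix an ordering of the units. Let $E_i$ be the event that $i$ comes first among the units at which $x^{i,0}$ and $x^{i,1}$ differ. This event is determined by $W_i$, and on it the coordinates of $X$ preceding $i$ are determined by $W_i$ too. By the chain rule and the independence of $X_i$ and $W_i$,
$$H(X)\ge\sum_iH\big(X_i\mid W_i,\ (X_j)_{j\text{ before }i}\big)\ge\sum_ih(\pi_i)\,\mathbb P(E_i).$$
The average of $\mathbb P(E_i)$ over all orderings is at least $1/\kappa$.

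(c) We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave, in the manner of Bobkov & Ledoux (2000). It shows that
$$Z(\lambda)=\int_L\exp\Big(-\max_{x\in\mathcal S}\big\{\langle y,x-\pi\rangle-\lambda f(x)\big\}\Big)\,dy$$
is log-concave in $\lambda$. We have
$$Z(\lambda)/Z(0)=\mathbb E\exp\Big(\min_{x\in\mathcal S}\{\lambda f(x)+R(x)\}\Big).$$
Almost surely, $R$ vanishes only at $X$. By dominated convergence, the derivative of this ratio at $0$ is $\mathbb Ef(X)$. Log-concavity therefore gives $Z(\lambda)/Z(0)\le e^{\lambda\mathbb Ef(X)}$.

Let $\lambda>0$ and $r_i=|X_i-\pi_i|$. By (6),
$$\min_x\{\lambda f(x)+R(x)\}\ge\lambda f(X)-\sum_i\big(\lambda a_i-|S_i|/\kappa\big)_+ .$$
Given $X$, the density of $|S_i|$ is at most $r_i$. So the $i$th term of the sum has conditional mean at most $\kappa\lambda^2a_i^2r_i/2$. Jensen's inequality, applied conditionally on $X$, yields
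$$\mathbb E\exp\Big(\lambda f(X)-\frac{\kappa\lambda^2}2\sum_ia_i^2r_i\Big)\le e^{\lambda\mathbb Ef(X)}.$$
Let $\mathbb E_\lambda$ denote expectation after tilting by $e^{\lambda f(X)}$. Jensen's inequality for $\mathbb E_\lambda$ turns the last bound into
$$\log\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le\frac{\kappa\lambda^2}2\sum_ia_i^2\,\mathbb E_\lambda r_i .\tag{7}$$

Fix $i$ and put $m_b=\mathbb Ee^{\lambda f(x^{i,b})}$. By adjacency, $m_0$ and $m_1$ are within a factor $e^{\kappa B\lambda}$ of each other. Since $X_i$ is independent of $W_i$,
$$\mathbb E_\lambda r_i=\frac{\pi_i(1-\pi_i)(m_0+m_1)}{(1-\pi_i)m_0+\pi_im_1}\le\pi_i(1-\pi_i)\big(1+e^{\kappa B\lambda}\big).$$
For $0\le u<2$ we have $(1+e^u)/2\le1/(1-u/2)$. So the right side of (7) is at most $\kappa v\lambda^2/(1-\kappa B\lambda/2)$ whenever $\kappa B\lambda<2$.

We may assume $v>0$, since otherwise $f(X)$ is constant. Markov's inequality with $\lambda=2t/(\kappa(4v+Bt))$ bounds the upper tail by $\exp(-t^2/(\kappa(4v+Bt)))$. The same argument applies to $-f$, and (c) follows.

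For optimality, take the two-point design. The statistic $\langle x-x',X\rangle$ takes two values at distance $\kappa$, each with probability $1/2$. It gives equality in (a), and (b) is also an equality. In (c) this statistic has $v=\kappa/4$ and $B=1$, and it always deviates from its mean by $\kappa/2$. A bound with $K$ in place of $\kappa$ would thus give $1\le2e^{-\kappa/(6K)}$. $\square$

## 4 Applications to sampling

To apply the theorems one only needs to bound $\kappa$. The following *splitting criterion* is often enough. Suppose that the set on which $x$ and $x'$ differ can be split into two nonempty parts, such that changing $x$ on either part alone gives an admissible sample. The two new samples have the same midpoint as $x$ and $x'$, so $x$ and $x'$ are not adjacent.

* **Matroids.** Edges of a matroid base polytope exchange one element for another (Gelfand *et al.* (1987)), so $\kappa\le2$. This includes fixed sample size, nested quotas and spanning trees. It also includes the supports of the conditional balls-and-bins samples of Brändén & Jonasson (2012). A Pareto sample is found by the greedy algorithm, and it satisfies Talagrand's inequality with constant $80$. In particular, this holds for Rosén's original method.

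* **Samples that can be paired.** Given a graph on the population, call a sample admissible if it is the vertex set of a matching. The symmetric difference of two matchings consists of alternating cycles and paths. The ends of the paths are exactly the units at which the two samples differ. The paths can be switched separately, so the splitting criterion gives $\kappa\le2$. The same bound holds for all delta-matroids (Borovik *et al.* (2003)). Here positive correlation can be forced, as the graph with a single edge shows.

* **Two-way stratification.** Classify the units into $r$ rows and any number of columns, and prescribe the sample size in each row and each column. Regard the units as edges of a bipartite multigraph. Given $x$ and $x'$, orient the units that leave the sample from row to column, and those that enter from column to row. In-degrees equal out-degrees, so these edges decompose into simple directed cycles. For adjacent samples there is only one cycle. Hence $\kappa\le2r$, whatever the number of columns.

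* **Stratified balanced sampling.** Prescribe the sample sizes in any number of disjoint strata. Prescribe also the sample totals of $p$ integer variables, each bounded by $D$ in absolute value. Then
$$\kappa\le2(4pD+1)^p .$$
The argument is the one used for Graver bases by Eisenbrand *et al.* (2018). Let $x,x'$ be adjacent, and write $x'-x$ as a sum of $k$ disjoint swaps within strata. Their effects on the totals are vectors in $\mathbb Z^p$ of maximum norm at most $2D$, with sum zero. By the splitting criterion, no nonempty proper subfamily has sum zero. Steinitz's lemma (Grinberg & Sevast'yanov (1980)) states that vectors of norm at most $1$ in a $p$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $p$. We thus obtain $k$ distinct partial sums in $\mathbb Z^p\cap[-2pD,2pD]^p$, which proves the bound.

In each case every $\pi$ in the convex hull of the admissible samples is allowed, and the constants do not depend on $N$.

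To illustrate Corollary 1, assume that all $\pi_i>0$ and let $\mathcal Y$ be a finite family of study variables. The largest Horvitz–Thompson error is
$$f(X)=\max_{y\in\mathcal Y}\Big|\sum_i\frac{y_i}{\pi_i}X_i-\sum_iy_i\Big| .$$
Part (a) applies with $\sigma^2=\max_{y}\sum_i(y_i/\pi_i)^2$. If the sample size is fixed at $n$ and $|y_i|/\pi_i\le B$ for all $y$ and $i$, it also applies with $\sigma^2=4nB^2$. Indeed, adding $B$ to all the coefficients $\pm y_i/\pi_i$ makes them nonnegative without changing the errors, so the slope can be supported on the sample. Neither bound involves the size of $\mathcal Y$.

Part (b) applies to every nonnegative increasing submodular function with increments at most $1$, such as the number of domains represented in the sample. For such a function, add the units of $x$ one at a time and let $a_j(x)$ be the increment caused by unit $j$, with $a_j(x)=0$ outside $x$. Submodularity and monotonicity give (3), and $|a(x)|^2\le\sum_ja_j(x)\le f(x)$.

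We end with the resulting characterization. It shows that a second moment bound for linear estimators, if available for all inclusion probabilities, already implies the existence of designs satisfying Talagrand's inequality.

**Theorem 3** *Let $\mathcal C$ be a class of families of admissible samples, on populations of any sizes, each family having at least two elements. The following are equivalent.*

*(i) The edge length $\kappa(\mathcal S)$ is bounded over $\mathcal S\in\mathcal C$.*

*(ii) There is a $K$ such that, for every $\mathcal S\in\mathcal C$, every $\pi$ in its convex hull has a design with $\mathrm{Var}\sum_ia_iX_i\le K|a|^2$ for all $a$.*

*(iii) There is a $K$ such that, for every $\mathcal S\in\mathcal C$, every $\pi$ in its convex hull has a design satisfying Talagrand's inequality with constant $K$.*

*Proof.* Theorem 1 shows that (i) and (iii) are equivalent, and Theorem 2(a) shows that (i) implies (ii). Applying (ii) to the two-point design with $a=x-x'$ gives $\kappa^2/4\le K\kappa$, which implies (i). $\square$
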